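# Differentially Private Frequency Lists for Overlapping Groups

Claude

*Autonomous unpublished manuscript*

### Or, What it costs to publish a password frequency list for every subpopulation

***Abstract*—Password frequency lists are most useful when they can be compared across groups of users. One list on N users can be released privately with L1 error about $\sqrt N$. Lists for overlapping groups have been released by dividing the privacy budget among them, which becomes useless as the number of groups grows. We determine the optimal worst-case error for any number $k$ of groups, up to logarithmic factors, under both pure and approximate differential privacy. For constant $\epsilon$ and short attribute strings it is $\min\{N^{1/2}k^{1/4},N^{2/3}\}$, so after about $N^{2/3}$ groups further lists are almost free. The upper bound follows from a general theorem: a large class of nonlinear queries, including distinct counts, can be answered under pure differential privacy as accurately as counting queries, up to one logarithm. In particular, the guessing curves of all groups can be released with error about $\sqrt N$. Finally, assuming that learning parity with noise is subexponentially hard, we determine the optimal exponent for polynomial-time mechanisms with approximate privacy. For them, dividing the budget is essentially optimal for every $k$. This holds even over an attribute universe of polynomial size, where counting queries are easy.**

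## I. Introduction

A frequency list $f_1\ge f_2\ge\cdots$ records how many users chose the most popular password, how many chose the next, and so on. Blocki, Datta and Bonneau [1] showed how to release such a list with differential privacy and small L1 error. The optimal error for one list has since been determined [3], [4], [5].

The application in [1], however, required 52 lists. The Yahoo! corpus [2] is valuable because it allows comparisons by age, language, account history and other attributes. A user could belong to 23 of the groups, so the budget $\epsilon=0.5$ was divided, and each subgroup received $0.25/22$. An analyst would like many more lists, such as one for every combination of a few attributes. Dividing the budget eventually leaves nothing for any of them.

Nor can we assemble these lists from the lists of a few disjoint groups. Suppose that four younger users have the list $(3,1)$, and so do four older users. The list of all eight might be $(6,2)$, $(4,4)$ or $(3,3,1,1)$. This nonlinearity also prevents us from applying the mechanisms that answer exponentially many counting queries [11], [12].

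**Contributions:** Suppose that each user has $d$ bits of attributes and that $k$ groups are defined by arbitrary predicates on these bits. Table I summarizes our results for constant $\epsilon$ and $d=\Theta(\log N)$.

| Release for $k$ groups | Achievable with pure privacy | Optimal in polynomial time with approximate privacy |
|---|---|---|
| Frequency lists | $\min\{N^{1/2}k^{1/4},\,N^{2/3}\}$ (optimal) | $\min\{N^{1/2}k^{1/4},\,N\}$ |
| Numbers of distinct passwords | $N^{1/2}$ | $\min\{k^{1/2},\,N\}$ |

TABLE I: Error of the worst group. The middle column omits logarithms. The last column omits factors $N^{o(1)}$ and relies on Assumption 1.

First, we find the optimal error for frequency lists as a function of $N$, $k$, $d$ and $\epsilon$ (Theorem 1).

Second, we prove a general release theorem (Theorem 3). It covers every query that totals a bounded quantity separately for each password, applies a Lipschitz function to each total, and adds the results. The passwords may be replaced by any other key. Fitzsimons [15] and Zou [16] recently obtained the optimal square-root error for counting queries under pure privacy. We obtain that error, up to a factor $O(\log N)$, for this nonlinear class.

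Third, we show that these gains cannot be had efficiently, under a cryptographic assumption (Theorem 6). The mechanism is allowed time polynomial in the size of the entire attribute universe. Such a mechanism can count the *users* in each of $N^2$ groups with error about $\sqrt N$ [12]. It cannot count their *distinct passwords* with error $N^{0.99}$.

## II. Background

### A. Datasets, Groups and Partitions

Each user has a password and an attribute from a set $X$, where $|X|\le 2^d$ and $d\ge1$. A public integer $N\ge100$ bounds the number of users. We write $L=\lceil\log_2N\rceil+2$.

A dataset is a table $x\in\mathbb N^{[N]\times X}$ with $\|x\|_1\le N$. Its entry $x_{p,a}$ counts the users with password $p$ and attribute $a$, and $x_p$ denotes row $p$. Let $\mathcal D$ be the set of all datasets. The output distributions of our mechanisms are unchanged when the rows of the input are permuted. The passwords that occur may therefore come from any set and be numbered arbitrarily.

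A *group* is a set $S\subseteq X$. Its frequency list $f^S(x)$ is the integer partition obtained by sorting the numbers $\sum_{a\in S}x_{p,a}$ in decreasing order. Lists are padded with zeros. For a partition $f$, define

$$\lambda_\beta(f)=\sum_{i\le\beta}f_i,\qquad \varphi_f(t)=|\{i:f_i>t\}|\quad(t\ge0).$$

The function $\beta\mapsto\lambda_\beta$ is the *guessing curve*. It counts the accounts that fall to the best $\beta$ guesses.

**Fact 1.** *Sorting two real vectors does not increase their L1 distance. For partitions $f,f'$ we have $\|f-f'\|_1=\int_0^\infty|\varphi_f-\varphi_{f'}|$. If $\|f\|_1\le N$ and $\beta\ge1$, then*

$$\lambda_\beta(f)=\min_{t\in\{0,\dots,N\}}\Big(\beta t+\sum_i(f_i-t)_+\Big).$$

The first claim is the standard rearrangement inequality. In the second, both sides equal the area between two Young diagrams. In the third, every $t$ gives an upper bound, and $t=f_\beta$ gives equality.

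### B. Differential Privacy

**Definition 1.** *[8] A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if*

$$\Pr[\mathcal A(x)\in O]\le e^\epsilon\Pr[\mathcal A(y)\in O]+\delta$$

*for all events $O$ and all $x,y\in\mathcal D$ with $\|x-y\|_1=1$. Privacy is pure if $\delta=0$ and approximate otherwise.*

Throughout, $0<\epsilon\le1$ and $0\le\delta\le1/N$. We use the following standard properties. Parts (b) and (c) follow from [10].

**Fact 2.** *(a) For datasets at distance $T$, Definition 1 holds with parameters $(T\epsilon,\;Te^{(T-1)\epsilon}\delta)$.*

*(b) For $\delta>0$, an adaptive composition of $J$ mechanisms, each $(\epsilon_0,0)$-private with $\epsilon_0=\epsilon/(3\sqrt{J\ln(1/\delta)})$, is $(\epsilon,\delta)$-private.*

*(c) For $\delta>0$, adding independent Gaussian noise of standard deviation $3\Delta\sqrt{\ln(1/\delta)}/\epsilon$ to the coordinates of a vector of L2 sensitivity $\Delta$ is $(\epsilon,\delta)$-private.*

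### C. Goal

Given a public family of $k$ groups, a mechanism outputs a partition $\tilde f^S$ for each group $S$. Its *error* is

$$\max_{x\in\mathcal D}\ \mathbb E\max_S\|\tilde f^S-f^S(x)\|_1 .$$

The L1 distance is twice the quantity **dist** used in [1]. Let $\mathrm{Err}_{\epsilon,\delta}(N,k,d)$ be the optimal error of an $(\epsilon,\delta)$-private mechanism for the worst universe and family of groups. Empty lists always achieve error $N$.

**Theorem 1.** *Let $d\ge2\log_2(2N)$. Then*

$$\mathrm{Err}_{\epsilon,0}=\tilde\Theta\left(\min\left\{N,\ \sqrt{\frac N\epsilon}\,\big(k\min\{k,d\}\big)^{1/4},\ \Big(\frac{N^2d}{\epsilon}\Big)^{1/3}\right\}\right),\tag{1}$$

*and for $0<\delta\le1/N$,*

$$\mathrm{Err}_{\epsilon,\delta}=\tilde\Theta\left(\min\left\{N,\ \sqrt{\frac N\epsilon}\,k^{1/4},\ \Big(\frac{N^2\sqrt d}{\epsilon}\Big)^{1/3}\right\}\right).\tag{2}$$

*The lower bounds hide only an absolute constant. The upper bounds hold for every $d\ge1$. They hide powers of $\log N$ and $\log 2k$, and in (2) of $\log(1/\delta)$.*

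Section IV proves the upper bounds, and Section V proves the lower bounds.

## III. Analysis of Keyed Queries

**Definition 2.** *A keyed query consists of a function $h:X\to[-1,1]$ and a 1-Lipschitz function $g:\mathbb R\to\mathbb R$ with $g(0)=0$. Its value is*

$$q(x)=\sum_p g(\langle h,x_p\rangle).$$

Every keyed query satisfies $|q(x)-q(y)|\le\|x-y\|_1$ and $q(0)=0$. Suppose $h$ is the indicator of a group. Then $g(s)=s$ counts the group's users and $g(s)=\min\{s,1\}$ counts its distinct passwords. By Fact 1, the functions $g(s)=(s-t)_+$ determine its guessing curve.

*a) Keyed Queries Determine Frequency Lists:* We use geometric buckets, following Suresh [4]. Fix an integer $1\le K\le N$ and let $B=1+\lceil2K\ln N\rceil\le2KL$. Set $t_0=0$ and $t_j=(1+1/K)^{j-1}$ for $1\le j\le B$, so that $t_B\ge N$. Define

$$I_j=[t_{j-1},t_j),\qquad A_j(f)=\int_{I_j}\varphi_f .$$

Let $\bar\varphi_f$ equal $A_j(f)/|I_j|$ on each $I_j$ and zero elsewhere.

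**Lemma 1.** *For partitions $f,f'$ of integers at most $N$, we have $\int|\varphi_f-\bar\varphi_f|\le N/K$ and*

$$\|A(f)-A(f')\|_1\le\|f-f'\|_1\le\|A(f)-A(f')\|_1+2N/K .$$

*Proof:* On $I_j$, the function $\varphi_f$ varies by the number $n_j$ of parts strictly between $t_{j-1}$ and $t_j$. We have $n_1=0$, and $|I_j|=t_{j-1}/K$ for $j\ge2$. Hence $\int|\varphi_f-\bar\varphi_f|\le\sum_jn_jt_{j-1}/K\le N/K$. The rest follows from Fact 1 and the triangle inequality. ∎

For $u\in[-1,1]^B$, the map $x\mapsto\langle u,A(f^S(x))\rangle$ is a keyed query. To see this, let $h$ be the indicator of $S$, and give $g$ slope $u_j$ on $I_j$ and slope zero elsewhere.

*b) Keyed Queries Fluctuate Like Counting Queries:* All our new upper bounds rest on the next theorem. Set

$$\Gamma=51L\sqrt d .$$

**Theorem 2.** *Let $q_1,\dots,q_J$ be random keyed queries with any finitely supported joint distribution. Let $\mathbb E_t$ denote expectation given $q_1,\dots,q_{t-1}$, and put*

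$$M(y)=\sum_{t=1}^J\big(q_t(y)-\mathbb E_t\,q_t(y)\big).$$

*For every $x\in\mathcal D$ and $r\ge0$,*

$$\mathbb E\max_{y\in\mathcal D:\ \|y-x\|_1\le r}M(y)\le\Gamma r\sqrt J .$$

A union bound over the ball would give order $r^{3/2}$. Linear growth in $r$ is essential, because pure privacy lets us discount a dataset at distance $r$ only by $e^{-O(\epsilon r)}$.

The proof is in the appendix. The difference $M(y)-M(x)$ is a sum over passwords, so it suffices to bound the gain per changed user within one password. We repeatedly discard half of the changed users and double the weight of the others. Each step has about twice the variance of the previous step but half its description length. Thus each of the at most $L$ steps costs about the same.

## IV. Differentially Private Mechanism

### A. A Likelihood Envelope

The exponential mechanism of [1] discounts an output by its distance from the truth. Fitzsimons [15] applies such a discount to the likelihoods of a randomized procedure. We use his construction with one change: a dataset contributes only to outputs that are accurate for it. The analysis then needs only a bound on total mass.

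**Lemma 2.** *Let $(p_y)_{y\in\mathcal D}$ be probability densities on a common space. Let $\mathrm{loss}(y,\omega)\ge0$ be 1-Lipschitz in $y$ for the L1 distance. Suppose that $\alpha>0$, that $\mathbb E_{\omega\sim p_y}\mathrm{loss}(y,\omega)\le\alpha$ for all $y$, and that*

$$\int\max_{\|y-x\|_1\le r}p_y(\omega)\,d\omega\le e^{\epsilon r/4}\qquad\text{for all }x\in\mathcal D,\ r\ge0.\tag{3}$$

*Then sampling $\omega$ with density proportional to*

$$\hat p_x(\omega)=\max_{y\in\mathcal D}\ e^{-\epsilon\|x-y\|_1/2}\,p_y(\omega)\,\mathbf 1[\mathrm{loss}(y,\omega)\le2\alpha]$$

*is $(\epsilon,0)$-private and has expected loss at most $2\alpha+55/\epsilon$.*

*Proof:* Moving $x$ to a neighbor changes $\hat p_x$, and hence its integral, by a factor of at most $e^{\epsilon/2}$. This proves privacy.

Taking $y=x$ and applying Markov's inequality gives $\int\hat p_x\ge1/2$. For a sampled $\omega$, let $y(\omega)$ attain the maximum and let $\rho=\|x-y(\omega)\|_1$. Then $\mathrm{loss}(x,\omega)\le2\alpha+\rho$. For each integer $j\ge0$, (3) gives

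$$\Pr[4j/\epsilon\le\rho<4(j+1)/\epsilon]\le2e^{-2j}e^{j+1}.$$

Therefore $\mathbb E\rho\le(8e/\epsilon)\sum_{j\ge0}(j+1)e^{-j}<55/\epsilon$. ∎

### B. Answering Many Keyed Queries

Let $\mathcal Q$ be a finite list of keyed queries together with their negations. Write $\mathcal Q(y)=(q(y))_{q\in\mathcal Q}$, and let $\mathcal C$ be the convex hull of these vectors over $y\in\mathcal D$. As in [12], [15], we maintain a public guess at the answers and repeatedly select a query on which it is poor. The next lemma supplies the guesses.

**Lemma 3.** *For every $J$ there are deterministic rules $a_t=a_t(q_1,\dots,q_{t-1})\in\mathcal C$ such that, for every sequence in $\mathcal Q^J$ and every $y\in\mathcal D$,*

$$\sum_{t=1}^J\big(q_t(y)-a_t[q_t]\big)\le\Gamma N\sqrt J .$$

This follows from Theorem 2 by a minimax argument, given in the appendix. We select each query with the exponential mechanism [9], using a parameter $\eta>0$. On input $y$, the transcript $\omega=(q_1,\dots,q_J)$ has probability

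$$p_y(\omega)=\prod_{t=1}^Jp_{y,t}(q_t),\qquad p_{y,t}(q)=\frac{e^{\eta(q(y)-a_t[q])}}{\sum_{q'\in\mathcal Q}e^{\eta(q'(y)-a_t[q'])}}.\tag{4}$$

**Lemma 4.** *For all $x\in\mathcal D$ and $r\ge0$, we have $\sum_\omega\max_{\|y-x\|_1\le r}p_y(\omega)\le\exp(\eta\Gamma r\sqrt J)$.*

*Proof:* Call the sum $Z$. Draw $\omega$ from $\pi(\omega)=Z^{-1}\max_yp_y(\omega)$, where all maxima are over the ball. Let $\pi_t$ be the conditional law of $q_t$ under $\pi$, and set $\ell_t(y)=\ln\big(p_{y,t}(q_t)/\pi_t(q_t)\big)$. For every $\omega$ we have $\ln Z=\max_y\sum_t\ell_t(y)$.

Relative entropy is nonnegative, so $\mathbb E_t\ell_t(y)\le0$. The denominator in (4) is determined by the past and cancels when we center. Hence

$$\ell_t(y)\le\ell_t(y)-\mathbb E_t\ell_t(y)=\eta\big(q_t(y)-\mathbb E_tq_t(y)\big)+\zeta_t,$$

where $\zeta_t$ has mean zero and does not depend on $y$. Thus $\ln Z\le\eta\,\mathbb E\max_yM(y)$, and Theorem 2 applies. ∎

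Let $\tilde x(\omega)\in\mathcal D$ minimize $\|\mathcal Q(\tilde x)-\bar a\|_\infty$, where $\bar a=J^{-1}\sum_ta_t$. Define $\mathrm{loss}(y,\omega)=\|\mathcal Q(y)-\mathcal Q(\tilde x(\omega))\|_\infty$.

**Algorithm 1: Publish a Synthetic Dataset**

1. Set $\kappa=4\Gamma$ if $\delta=0$, and $\kappa=6\sqrt{\ln(1/\delta)}$ otherwise.
2. Set $J_0=\epsilon\Gamma N/(\kappa\ln|\mathcal Q|)$. If $J_0<1$, return the empty dataset.
3. Set $J=\lceil J_0\rceil$, $\eta=\epsilon/(\kappa\sqrt J)$ and $\alpha=5\Gamma N/\sqrt{J_0}$.
4. If $\delta>0$, sample $\omega$ from $p_x$. If $\delta=0$, sample it as in Lemma 2.
5. Return $\tilde x(\omega)$.

**Theorem 3.** *Let $\Lambda=L^2d$ if $\delta=0$, and $\Lambda=L\sqrt{d\ln(1/\delta)}$ otherwise. Given any $Q$ keyed queries, Algorithm 1 is $(\epsilon,\delta)$-private and satisfies*

$$\mathbb E\max_q|q(\tilde x)-q(x)|=O\left(\sqrt{\frac{N\Lambda\ln(2Q)}{\epsilon}}\right).$$

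*Proof:* Here $|\mathcal Q|=2Q$, and the claimed bound has the same order as $\Gamma N/\sqrt{J_0}$. If $J_0<1$, this exceeds $N$ and we are done. Assume $J_0\ge1$.

By the Gibbs variational principle, the expected score of a query drawn from $p_{y,t}$ is within $\ln|\mathcal Q|/\eta$ of the best score. Since $\mathcal Q$ is closed under negation, the best score is $\|\mathcal Q(y)-a_t\|_\infty$. Averaging over $t$ and using Lemma 3 gives

$$\mathbb E_{p_y}\|\mathcal Q(y)-\bar a\|_\infty\le\frac{\Gamma N}{\sqrt J}+\frac{\ln|\mathcal Q|}{\eta}\le(1+\sqrt2)\frac{\Gamma N}{\sqrt{J_0}}.$$

Passing from $\bar a$ to $\tilde x$ at most doubles the error. The expected loss under $p_y$ is therefore at most $\alpha$.

If $\delta>0$, each selection is $(2\eta,0)$-private, and Fact 2(b) applies. If $\delta=0$, Lemma 4 gives (3), and Lemma 2 applies. In that case $J_0\ge1$ implies $\epsilon N\ge1$, so the extra term $55/\epsilon$ is $O(\sqrt{N/\epsilon})$. ∎

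### C. Many Groups

**Corollary 1.** *For any $k$ groups, there is an $(\epsilon,\delta)$-private mechanism that releases their frequency lists with error*

$$O\left(\Big(\frac{N^2\Lambda L}{\epsilon}\Big)^{1/3}+\sqrt{\frac{N\Lambda\ln(2k)}{\epsilon}}\right).$$

*There is also one that releases their guessing curves with*

$$\mathbb E\max_{S,\beta}\big|\tilde\lambda^S_\beta-\lambda_\beta(f^S(x))\big|=O\left(\sqrt{\frac{N\Lambda\ln(kN)}{\epsilon}}\right).$$

*Proof:* Apply Theorem 3 to the $k2^B$ queries $\langle u,A(f^S(\cdot))\rangle$ with $u\in\{\pm1\}^B$, and release the lists of $\tilde x$. For each group, the largest error over $u$ is the L1 error in $A$. By Lemma 1, the error of the lists is

$$O\left(\sqrt{N\Lambda(\ln(2k)+KL)/\epsilon}\right)+2N/K .$$

Take $K=\lceil(\epsilon N/(\Lambda L))^{1/3}\rceil$. If $\epsilon N<\Lambda L$, output empty lists instead.

For the guessing curves, apply Theorem 3 to the $k(N+1)$ queries $\sum_i(f^S_i-t)_+$ and use Fact 1. ∎

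Corollary 1 gives the last terms in (1) and (2). Indeed, whenever such a term is below $N$, it dominates the corresponding square-root term up to logarithms.

### D. Fewer Groups

For the middle terms we add noise to each bucket. Parts (a) and (b) below are ordinary division of the budget. Part (c) uses Theorem 2 to obtain the $k^{1/4}$ dependence under pure privacy.

**Theorem 4.** *The lists of any $k$ groups can be released with the following errors:*

*(a) $O\big(L^{3/4}\sqrt{N/\epsilon}\,(k\ln(1/\delta))^{1/4}\big)$, with $\delta>0$ and in polynomial time;*

*(b) $O\big(L\sqrt{Nk/\epsilon}\big)$, with $\delta=0$ and in polynomial time;*

*(c) $O\big(L^{3/2}\sqrt{N/\epsilon}\,(kd)^{1/4}\big)$, with $\delta=0$.*

The proof is in the appendix. It completes the upper bounds of Theorem 1.

## V. Lower Bounds

**Theorem 5.** *If $d\ge2\log_2(2N)$, then $\mathrm{Err}_{\epsilon,\delta}$ is at least an absolute constant times the minimum in (1) when $\delta=0$, and the minimum in (2) when $\delta>0$.*

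*a) Where the Exponent Comes From:* Give one password to $R$ users, each holding a secret bit. If we learn its counts in $R$ suitable groups with error $o(\sqrt R)$, we can reconstruct most of the bits [22], [23].

A frequency list hides which count belongs to which password. However, these counts fluctuate by only about $\sqrt R$. We can therefore keep $\sqrt R$ passwords in a known order by adding public users, at a cost of $O(R)$ users per password. This uses $N\approx R^{3/2}$ users. A typical password forces error $\sqrt R$, for a total of $R\approx N^{2/3}$.

*b) Dependence on $\epsilon$ and $d$:* Following the composition idea of Bun, Ullman and Vadhan [24], we replace each secret bit by a block of users whose sum is hard to estimate.

**Lemma 5.** *Let $c\ge1$ be an integer. Put $b^*=\max\{1,c/(4\epsilon)\}$ if $\delta=0$, and $b^*=\max\{1,\sqrt c/(6\epsilon)\}$ otherwise. Let $1\le b\le b^*$ be an integer with $\delta b\le1/100$. There is a distribution on $w_1,\dots,w_b\in\{\pm1\}^c$, invariant under negation, for which every $(\epsilon,\delta)$-private estimate $\hat z$ of $z=\sum_uw_u$ satisfies*

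$$\mathbb E\|\hat z-z\|_2^2\ge cb^2/64 .$$

Lemma 5 collects standard packing and fingerprinting bounds. The appendix proves it and then proves Theorem 5.

## VI. Limits of Efficient Mechanisms

Algorithm 1 is not efficient. For counting queries, comparable accuracy is possible in time polynomial in $N$, $k$ and $|X|$ [12], [16]. We show that frequency lists differ in this respect.

A sample for learning parity with noise (LPN) is a pair $(r,\langle r,a\rangle\oplus\xi)$. The secret $a\in\{0,1\}^n$ is uniform and shared by all samples. Each sample has a fresh uniform $r\in\{0,1\}^n$ and a fresh bit $\xi$ with $\Pr[\xi=1]=1/8$.

**Assumption 1.** *For every constant $C$ and all sufficiently large $n$, no circuit of size $2^{C\sqrt n}$ distinguishes a sequence of LPN samples from uniform bits with advantage $2^{-C\sqrt n}$.*

Hardness of this strength is assumed, for example, in [27]. The best known attacks take time $2^{O(n/\log n)}$ [28].

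**Theorem 6.** *Under Assumption 1, the following holds for all constants $C,\gamma>0$ and all sufficiently large $N$. Let $1\le k\le N^2$ and $|X|=4N^2$. Let $\mathcal A$ be a randomized circuit of size $N^C$ that receives a dataset and $k$ groups, given as bit vectors. Suppose that $\mathcal A$ is $(\epsilon,N^{-2})$-private for every choice of groups.*

*(a) If $\mathcal A$ releases frequency lists, its error for some choice of groups is at least*

$$N^{-\gamma}\min\{N,\ \sqrt{N/\epsilon}\;k^{1/4}\}.$$

*(b) If $\mathcal A$ releases the number of distinct passwords in each group, its expected maximum error on some input is at least $N^{-\gamma}\min\{N,\sqrt k/\epsilon\}$.*

Theorem 4(a) matches part (a), and Gaussian noise matches part (b). Part (b) also applies to guessing curves, up to a factor of two, because the number of distinct passwords is $\lambda_N-\max_{0\le\beta\le N}(\lambda_\beta-\beta)$.

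The proof is in the appendix. Ullman [26] gives each user a key and places an encrypted fingerprinting code in the queries. A single user cannot hold a secure key when the universe has polynomial size. We instead divide a key of $\Theta(\log^2N)$ bits among $T=\Theta(\log N)$ users *who share a password*. Whether that password appears in a group is then correlated with a decrypted bit. Both the weakness of this correlation and the privacy cost of removing all $T$ users are of order $e^{O(T)}$, which we make a small power of $N$.

## VII. Related Work

*a) Private Frequency Lists:* Aldà and Simon [3], Suresh [4] and Manurangsi [5] established tight bounds for one list. Their lower bounds encode bits in separated parts of a partition, an idea we also use. Ghazi et al. [6] treat the shuffle and pan-private models. Kuo et al. [7] release count-of-counts histograms over a hierarchy of regions. We know of no earlier tight bounds for arbitrary overlapping groups.

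*b) Query Release:* The mechanisms of [11], [12], [15], [16] answer counting queries. The closest to ours is that of Fitzsimons [15], from whom we take the selection-only transcript and the envelope. His analysis samples row changes and uses linearity to show that the sampled answers are unbiased. Theorem 2 and Lemma 4 replace that step.

For $\delta>0$, arbitrary queries of sensitivity one can be answered with error $\tilde O(\sqrt{Nd}/\epsilon)$ [13]. Applying this to a Hadamard transform of our buckets would give lists with error $\tilde O((N^2d/\epsilon^2)^{1/3})$. Older tools can thus reach the exponent $2/3$ in the approximate upper bound, though with suboptimal dependence on $d$ and $\epsilon$. This route is unavailable under pure privacy, where general queries of sensitivity one can require linear error [14].

*c) Online Learning:* Theorem 2 combines a multiscale form of Maurey's sampling argument [17] with a self-normalized martingale inequality of the kind in [19]. It is related to the sequential contraction bounds of Rakhlin, Sridharan and Tewari [18], whose minimax method we use in Lemma 3. The sum in Lemma 4 is known as a Shtarkov sum. Centering its log-likelihoods is an idea of Opper and Haussler, developed in [20].

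*d) Lower Bounds and Hardness:* We use Hadamard reconstruction [23], fingerprinting [24], [25] and encrypted fingerprinting codes [26]. Hardness results for counting queries, such as [26], need a universe of superpolynomial size. Theorem 6 avoids this by using the equalities among users' passwords.

## VIII. Conclusions and Future Work

For constant $\epsilon$ and short attributes, dividing the privacy budget with Gaussian noise is essentially optimal up to about $N^{2/3}$ groups. Beyond that point the optimal error grows at most polylogarithmically, even under pure privacy. Under Assumption 1, no general polynomial-time mechanism obtains this benefit.

These results are asymptotic and concern the worst family of groups. We do not claim a numerical improvement for the 52 Yahoo! lists. It remains open to remove the logarithmic gaps, and to identify natural families of groups for which an efficient mechanism can do better.

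## Appendix

**Reminder of Theorem 2.** *For every $x\in\mathcal D$ and $r\ge0$, we have $\mathbb E\max_{\|y-x\|_1\le r}M(y)\le51Lr\sqrt{dJ}$.*

*Proof of Theorem 2.* Write $q_t=(h_t,g_t)$, and set $D=2d\ge\ln(2|X|+1)$. For $v\in\mathbb R^X$, define

$$G_{t,p}(v)=g_t(\langle h_t,x_p+v\rangle)-g_t(\langle h_t,x_p\rangle),\qquad M_p(v)=\sum_t\big(G_{t,p}(v)-\mathbb E_tG_{t,p}(v)\big).$$

Then $M_p(0)=0$ and $M(y)-M(x)=\sum_pM_p(y_p-x_p)$. Define also the random quadratic form

$$V(v)=\sum_t\Big(\langle h_t,v\rangle^2+\tfrac32\,\mathbb E_t\langle h_t,v\rangle^2\Big).$$

*One increment.* For fixed $p$, fixed $u,u'\in\mathbb R^X$ and $\mu>0$, we claim that

$$\mathbb E\exp\big(\mu(M_p(u)-M_p(u'))-\mu^2V(u-u')\big)\le1.\tag{5}$$

Let $\Delta_t=G_{t,p}(u)-G_{t,p}(u')$ and $\xi_t=\Delta_t-\mathbb E_t\Delta_t$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ holds for all real $z$. It gives

$$\mathbb E_t\exp\big(\mu\xi_t-\tfrac{\mu^2}2(\xi_t^2+\mathbb E_t\xi_t^2)\big)\le1 .$$

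Moreover, $\frac12(\xi_t^2+\mathbb E_t\xi_t^2)\le\Delta_t^2+\frac32\mathbb E_t\Delta_t^2$ and $|\Delta_t|\le|\langle h_t,u-u'\rangle|$. Iterating over $t$ proves (5).

*All increments.* Let $0\le j\le m<L$. A *link of type $(m,j)$* is a pair $(u,u')$ of the form

$$u=2^{m-j}\sum_{i\le2^j}b_i,\qquad u'=2^{m-j+1}\sum_{i\le2^{j-1}}b_i,$$

where each $b_i$ is zero or a signed standard basis vector. When $j=0$ we take $u'=0$. There are at most $e^{2^jD}$ links of type $(m,j)$.

Let $Y$ be the sum of the exponentials in (5) over all passwords, types and links, where a link of type $(m,j)$ has

$$\mu=2^{j-m}\sqrt{D/(5J)}\qquad\text{and weight}\qquad e^{-2^jD}/(NL^2).$$

Then $\mathbb EY\le1$. Now fix an outcome of the queries, which fixes $V$ and $Y$. Call a link *short* if $V(u-u')\le5J\,2^{2m-j}$. Each weighted term is at most $Y$, and $\ln(NL^2Y)\le2L+Y$. Every short link therefore satisfies

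$$M_p(u)-M_p(u')\le\mu V(u-u')+\frac{2^jD+2L+Y}{\mu}\le2^m\sqrt{5JD}\,\big(2+2^{-j}(2L+Y)\big).\tag{6}$$

*A chain of short links.* Let $v$ be an integer vector with $1\le\|v\|_1\le2N$, and set $m=\lceil\log_2\|v\|_1\rceil<L$. Write $v_m=v$ as a sum of $2^m$ vectors $b_i$.

Suppose we have $v_j=2^{m-j}\sum_{i\le2^j}b_i$ with $j\ge1$. Pair the terms, keep one uniformly random term from each pair, and double its weight. Call the result $v_{j-1}$. Then $v_j-v_{j-1}$ is $2^{m-j}$ times a sum of $2^{j-1}$ differences with independent random signs. For every $h\in[-1,1]^X$, the average of $\langle h,v_j-v_{j-1}\rangle^2$ is thus at most $2\cdot2^{2m-j}$.

The form $V$ is a nonnegative combination of such squares with total weight $5J/2$. Hence some choice makes $(v_j,v_{j-1})$ a short link. The last link $(v_0,0)$ is also short, since $V(v_0)\le\frac52J\,4^m$. Summing (6) along the chain and using $2^m\le2\|v\|_1$ gives

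$$M_p(v)\le\|v\|_1\sqrt{5JD}\,(12L+4Y).$$

This holds for all $p$ and $v$ simultaneously. Sum over $p$ with $v=y_p-x_p$. Since $\mathbb EM(x)=0$, the expected maximum is at most $r\sqrt{10dJ}\,(12L+4)\le51Lr\sqrt{dJ}$. □

**Reminder of Lemma 3.** *There are rules $a_t\in\mathcal C$ with $\sum_t(q_t(y)-a_t[q_t])\le\Gamma N\sqrt J$ for every query sequence and every $y$.*

*Proof of Lemma 3.* Define $U_J(q_1,\dots,q_J)=\max_y\sum_tq_t(y)$ and, going backwards,

$$U_{t-1}(q_1,\dots,q_{t-1})=\min_{a\in\mathcal C}\max_{q\in\mathcal Q}\big(U_t(q_1,\dots,q_{t-1},q)-a[q]\big).$$

Let $a_t$ attain the minimum. Telescoping gives $U_J-\sum_ta_t[q_t]\le U_0$ for every sequence.

By the minimax theorem, each history has a distribution $\pi_t$ on $\mathcal Q$ such that

$$U_{t-1}=\mathbb E_{q\sim\pi_t}U_t-\max_y\mathbb E_{q\sim\pi_t}q(y).$$

Draw the queries successively from these distributions. Then

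$$U_0=\mathbb E\Big[\max_y\sum_tq_t(y)-\sum_t\max_y\mathbb E_tq_t(y)\Big]\le\mathbb E\max_yM(y).$$

Apply Theorem 2 with $x=0$ and $r=N$. □

**Reminder of Theorem 4.** *Up to the stated logarithms, error $\sqrt{N/\epsilon}\,k^{1/4}$ is achievable efficiently with $\delta>0$. With $\delta=0$, error $\sqrt{Nk/\epsilon}$ is achievable efficiently, and error $\sqrt{N/\epsilon}\,(kd)^{1/4}$ is achievable.*

*Proof of Theorem 4.* We may assume $k\le N^2$, since otherwise all three bounds exceed $N$. Let $\Phi(x)\in\mathbb R^{kB}$ list the vectors $A(f^S(x))$. By Fact 1 and Lemma 1, it has L1 sensitivity at most $k$ and L2 sensitivity at most $\sqrt k$.

Suppose we observe $\omega$ with $\mathbb E\|\omega-\Phi(x)\|_\infty\le\tau$, where $\tau\ge1$ does not depend on $K$. Let $\psi_S$ equal $\omega_{S,j}/|I_j|$ on each $I_j$ and zero elsewhere. Choose $\tilde f^S$ to minimize $\int|\varphi_{\tilde f^S}-\psi_S|$ among partitions with at most $N$ parts, each at most $N$. Dynamic programming over $N\ge\varphi(0)\ge\dots\ge\varphi(N-1)\ge0$ finds it in polynomial time.

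The true list is a candidate, so Lemma 1 bounds the error by $2N/K+4KL\tau$. Taking $K=\lceil\sqrt{N/(L\tau)}\rceil$ gives $O(\sqrt{NL\tau})$. If $N<L\tau$, empty lists meet this bound.

A standard Gaussian vector $G\in\mathbb R^{kB}$ has $\mathbb E\|G\|_\infty\le\sqrt{2\ln(2kB)}\le3\sqrt L$. Fact 2(c) then gives (a). Laplace noise of scale $k/\epsilon$ has $\tau=O(Lk/\epsilon)$ and gives (b).

For (c), let $p_y$ be the density of $\Phi(y)+\sigma G$, where $\sigma=12\Gamma\sqrt{kL}/\epsilon$. Vitale's inequality [21] states that, for every finite set $U$ of vectors,

$$\mathbb E\exp\max_{u\in U}\big(\langle G,u\rangle-\|u\|_2^2/2\big)\le\exp\Big(\mathbb E\max_{u\in U}\langle G,u\rangle\Big).$$

For $U=\{\Phi(y)/\sigma:\|y-x\|_1\le r\}$, the left side is the integral in (3).

Condition on the absolute values of all coordinates of $G$. The $k$ functions $y\mapsto\langle G_S,A(f^S(y))\rangle/\|G\|_\infty$ are then independent, finitely supported keyed queries with mean zero. Theorem 2 gives

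$$\mathbb E\max_{u\in U}\langle G,u\rangle\le3\sqrt L\,\Gamma r\sqrt k/\sigma=\epsilon r/4 .$$

Thus Lemma 2 applies, with loss $\max_S\|\tilde f^S-f^S(y)\|_1$ and $\tau=3\sigma\sqrt L$. This proves (c). The term $55/\epsilon$ is absorbed unless $\epsilon N<1$, in which case the claim is trivial. □

Both lower bounds use the next fact. Part (a) is a form of the fingerprinting lemma [25].

**Fact 3.** *(a) Let $\theta$ be uniform on $[-1,1]$. Given $\theta$, let $w_1,\dots,w_b$ be independent signs with mean $\theta$ and average $\bar w$. Let $F\in[-1,1]$ be independent of $\theta$ given the signs. Then*

$$\mathbb E\Big[F\sum_u(w_u-\theta)\Big]\ge\tfrac23-2\min\{\mathbb E|F-\bar w|,\ \mathbb E|F-\theta|\}.$$

*(b) Let $Z,Z'\in[-H,H]$ have laws that satisfy the inequality of Definition 1 in both directions, with parameters $(\epsilon',\delta')$. Then*

$$\mathbb EZ\le e^{\epsilon'}\mathbb EZ'_+-e^{-\epsilon'}\mathbb EZ'_-+2\delta'H .$$

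*Proof:* For (a), let $P(\theta)=\mathbb E[F\mid\theta]$. Differentiating the product distribution shows that the left side is $\mathbb E[(1-\theta^2)P'(\theta)]$. Integration by parts turns this into $2\mathbb E[\theta F]$. Now use $\mathbb E[\theta\bar w]=\mathbb E\theta^2=1/3$. For (b), integrate the tail probabilities of the positive and negative parts. ∎

**Reminder of Lemma 5.** *For $b\le b^*$ and $\delta b\le1/100$, some symmetric distribution on $b$ vectors forces $\mathbb E\|\hat z-z\|_2^2\ge cb^2/64$.*

*Proof of Lemma 5.* Let $F$ be $\hat z/b$ clipped to $[-1,1]^c$. By Cauchy–Schwarz, it suffices to show that $\mathbb E\|F-z/b\|_1\ge c/8$.

*Case $b=1$.* Take one uniform vector $w$. For a coordinate $\ell$, let $m_\pm=\frac12\mathbb E[\,|F_\ell-w_\ell|\mid w_\ell=\pm1]$. Fact 2(a) with $T=2$ gives $1-m_+\le e^2m_-+2e\delta$. Hence $\mathbb E|F_\ell-w_\ell|=m_++m_-\ge(1-2e/100)/e^2>1/8$.

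*Case $b>1$ and $\delta=0$.* Let all $b$ vectors equal one uniform $w$. The output $F'$ on the empty input is independent of $w$. Jensen's inequality and Fact 2(a) give

$$\mathbb E\langle F,w\rangle\le\ln\mathbb Ee^{\langle F,w\rangle}\le\epsilon b+\ln\mathbb Ee^{\langle F',w\rangle}\le c/4+c/2 .$$

Thus $\mathbb E\|F-w\|_1=c-\mathbb E\langle F,w\rangle\ge c/4$.

*Case $b>1$ and $\delta>0$.* Generate each coordinate independently as in Fact 3(a), and let $Z_u=\sum_\ell F_\ell(w_{u,\ell}-\theta_\ell)$. If the claim fails, then $\sum_u\mathbb EZ_u\ge5c/12$.

Define $Z'_u$ in the same way, but run the algorithm without user $u$. Given $\theta$ and that output, the terms of $Z'_u$ are independent, with mean zero and variance at most one. Hence $\mathbb E(Z'_u)_+=\mathbb E(Z'_u)_-\le\sqrt c/2$. Fact 3(b) gives

$$\sum_u\mathbb EZ_u\le b\big(\sqrt c\,\sinh\epsilon+4\delta c\big)\le c/3+c/25<5c/12,$$

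a contradiction. □

**Reminder of Theorem 5.** *If $d\ge2\log_2(2N)$, the minima in (1) and (2) are lower bounds up to an absolute constant.*

*Proof of Theorem 5.* Set $c=\min\{k,\lfloor d/2\rfloor\}$ and $b=\lfloor\min\{b^*,N/100\}\rfloor$, so that Lemma 5 applies. Let $R$ be the largest power of four that is at most $\min\{k/c,(N/(17b))^{2/3}\}$. Set

$$K=\Big\lfloor\sqrt{N/(17b\sqrt R)}\Big\rfloor\ge\sqrt R,\qquad W=16b\sqrt R .$$

*The instance.* Let $X=([R]\times\{\pm1\}^c)\cup\{\star\}$, so that $|X|\le2N\,2^{d/2}\le2^d$. Password $j\in[K]$ has $jW$ users with attribute $\star$. It also has $R$ blocks of $b$ users. All blocks are drawn independently from Lemma 5. The users of block $i$ have attributes $(i,w_u)$, and $z_{j,i}$ denotes the sum of their vectors. The number of users is at most $K^2W+KRb\le17K^2b\sqrt R\le N$.

Let $H$ be an $R\times R$ Hadamard matrix. For $s\in[R]$ and $\ell\in[c]$, form the group

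$$\{\star\}\cup\{(i,w):H_{si}w_\ell=1\}.$$

There are at most $k$ groups, and we repeat groups if necessary. In group $(s,\ell)$, password $j$ has count

$$jW+Rb/2+y_{j,s,\ell},\qquad y_{j,s,\ell}=\tfrac12\sum_iH_{si}z_{j,i,\ell}.$$

The variables $z_{j,i,\ell}$ are independent across $i$, symmetric and bounded by $b$. Hence $\mathbb Ey_{j,s,\ell}^4\le3R^2b^4/16$.

*Undoing the sorting.* Suppose that a private mechanism has error $E$. Fix a group and omit $s,\ell$ from the notation. Let $\bar y_j$ be $y_j$ clipped to $[-W/2,W/2]$, and let $e_j=|y_j-\bar y_j|$. Let $\hat y_j$ be $\tilde f_{K+1-j}-jW-Rb/2$, clipped to the same interval.

The numbers $jW+Rb/2+\bar y_j$ are nondecreasing in $j$. Since sorting and clipping are contractions,

$$\sum_j|\hat y_j-\bar y_j|\le\|\tilde f-f\|_1+\sum_je_j .$$

We also have $|\hat y_j-\bar y_j|\le W$ and $e_j(W+e_j)=(y_j^2-W^2/4)_+\le y_j^4/W^2$. It follows that

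$$\mathbb E\sum_j(\hat y_j-y_j)^2\le2WE+2\,\mathbb E\sum_je_j(W+e_j)\le2WE+\frac{3KRb^2}{2048}.$$

*Reconstruction.* Set $\hat z_{j,i,\ell}=\frac2R\sum_sH_{si}\hat y_{j,s,\ell}$. Since $H^\top H=RI$,

$$\mathbb E\sum_{j,i}\|\hat z_{j,i}-z_{j,i}\|_2^2=\frac4R\,\mathbb E\sum_{j,s,\ell}(\hat y_{j,s,\ell}-y_{j,s,\ell})^2\le c\Big(8WE+\frac{3KRb^2}{512}\Big).$$

Each $\hat z_{j,i}$ is a private function of block $(j,i)$, with the other blocks serving as internal randomness. By Lemma 5, the left side is at least $KRcb^2/64$. Therefore

$$E=\Omega(Kb\sqrt R)=\Omega\big(\sqrt{Nb}\,R^{1/4}\big)=\Omega\Big(\min\big\{\sqrt{Nb}\,(k/c)^{1/4},\ (N^2b)^{1/3}\big\}\Big).$$

If $b^*>N/100$, this is $\Omega(N)$. Otherwise $b=\Omega(c/\epsilon)$ for $\delta=0$, and $b=\Omega(\sqrt c/\epsilon)$ for $\delta>0$. The first expression in the minimum then gives the middle term of (1) or (2). If $c=k$, the first expression is the smaller one, because $b\le N$. If $c=\lfloor d/2\rfloor$, the second expression gives the last term of (1) or (2). □

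**Reminder of Theorem 6.** *Let $m_0=\min\{N,\sqrt k/\epsilon\}$. Under Assumption 1, private circuits of polynomial size have error at least $N^{-\gamma}\sqrt{Nm_0}$ for lists, and at least $N^{-\gamma}m_0$ for distinct counts.*

*Proof of Theorem 6.* We may assume $\gamma\le1$. Set

$$T=\Big\lceil\frac\gamma{10}\ln N\Big\rceil,\qquad n=T\lceil\log_2N\rceil,\qquad m=\Big\lfloor\min\Big\{\frac{\sqrt k}{8\epsilon e^T},\frac N{T+1}\Big\}\Big\rfloor .$$

Then $e^T=O(N^{\gamma/10})$ and $m+1\ge m_0/(8e^T)$.

If $m<2^{T+9}$, then $m_0=O(N^{\gamma/5})$. In that case the bound in (a) is $o(\sqrt N)$ and follows from Theorem 5 with one group. The bound in (b) is $o(1)$ and follows by comparing the empty dataset with a one-user dataset. So assume $m\ge2^{T+9}$.

For (a), put $K=\lfloor\sqrt{N/(m(T+1))}\rfloor\ge1$. For (b), put $K=1$. We show that the error $E$ satisfies

$$E>mK/2^{T+4}.\tag{7}$$

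For large $N$, this implies both claims. Suppose that (7) fails.

*The dataset.* There are $K$ levels $j=0,\dots,K-1$, each containing $m$ passwords. Each password $p$ has an independent uniform key $a_p\in\{0,1\}^n$, cut into $T$ equal pieces $a_{p,\tau}$. A password $p$ at level $j$ has $j(T+1)$ users with attribute $\star$. It also has $T$ *key users*, with attributes $(p,\tau,a_{p,\tau})$. There are at most $K^2m(T+1)\le N$ users and at most $2N^2+1$ possible attributes.

*The groups.* For each $s\in[k]$ and each level $j$, draw $\theta_{s,j}$ uniformly from $[-1,1]$. For each password $p$ at that level, draw a sign $w_{s,p}$ with mean $\theta_{s,j}$. Draw also a fresh LPN sample $(r_{s,p},\langle r_{s,p},a_p\rangle\oplus\xi_{s,p})$. Choose bits $o_{s,p,1},\dots,o_{s,p,T}$ uniformly subject to

$$\bigoplus_\tau o_{s,p,\tau}=\langle r_{s,p},a_p\rangle\oplus\xi_{s,p}\oplus\frac{1-w_{s,p}}2 .$$

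Cut $r_{s,p}$ into pieces in the same way as the key. Group $s$ contains $\star$ and every attribute $(p,\tau,v)$ with $\langle r_{s,p,\tau},v\rangle\oplus o_{s,p,\tau}=1$.

The membership bits of the key users of $p$ are uniform subject to having parity $\xi_{s,p}\oplus(1-w_{s,p})/2$. Given $w_{s,p}$, they are therefore all zero with probability $2^{-T}(1+\frac34w_{s,p})$.

Let $\nu_{s,j}$ count the passwords at level $j$ that have no key user in group $s$. Given $\theta$, it is binomial with parameters $m$ and $2^{-T}(1+\frac34\theta_{s,j})$.

*Accuracy forces correlation.* Counts at level $j$ lie between $j(T+1)$ and $j(T+1)+T$. The list $f^s$ of group $s$ thus satisfies

$$\nu_{s,j}=(K-j)m-\varphi_{f^s}(j(T+1)).$$

Define $\tilde\nu_{s,j}$ by the same formula from the released list. In case (b), the formula needs only $\varphi_{f^s}(0)$, which is the distinct count, so we use the released count. In both cases $\mathbb E\sum_j|\tilde\nu_{s,j}-\nu_{s,j}|\le E$, by Fact 1 in case (a).

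Let $F_{s,j}$ be $\frac43(2^T\tilde\nu_{s,j}/m-1)$, clipped to $[-1,1]$. The conditional variance of $\nu_{s,j}$ is at most $2^{1-T}m$. Hence, for every $s$,

$$\frac1K\sum_j\mathbb E|F_{s,j}-\theta_{s,j}|\le\frac43\cdot\frac{2^TE}{mK}+\frac43\sqrt{\frac{2^{T+1}}m}\le\frac16 .$$

For a password $p$ at level $j$, define $Z_p=\sum_sF_{s,j}(w_{s,p}-\theta_{s,j})\in[-2k,2k]$. The mechanism's input depends on $\theta$ only through the signs. Fact 3(a) gives

$$\sum_p\mathbb EZ_p\ge kK/3 .\tag{8}$$

*Privacy and LPN forbid correlation.* Fix $p$. Let $Z'$ be its score when its $T$ key users are removed and the groups are left unchanged. Facts 2(a) and 3(b) give

$$\mathbb EZ_p\le e^{T\epsilon}\mathbb EZ'_+-e^{-T\epsilon}\mathbb EZ'_-+4Te^Tk/N^2 .$$

In the experiment defining $Z'$, the key $a_p$ is used only in its $k$ LPN samples. Let $Z''$ be the score when these samples are replaced by uniform bits.

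A distinguisher that receives the samples can generate everything else, run $\mathcal A$, and compute the score. It accepts with probability equal to the positive part of the score divided by $2k$. A second distinguisher uses the negative part. Both have size $N^{O(1)}=2^{O(\sqrt n)}$, including enough numerical precision to make rounding affect acceptance by at most $N^{-3}$. Assumption 1 therefore gives

$$|\mathbb EZ'_\pm-\mathbb EZ''_\pm|\le k/N^2 .$$

In the last experiment, the signs $w_{s,p}$ are hidden by one-time pads. Given $\theta$ and the output, they remain independent with means $\theta_{s,j}$. Thus $\mathbb EZ''=0$ and $\mathbb E(Z'')^2\le k$, so $\mathbb EZ''_+=\mathbb EZ''_-\le\sqrt k/2$. Using $\sinh(T\epsilon)\le\epsilon e^T$, we obtain

$$\mathbb EZ_p\le\epsilon e^T\sqrt k+6Te^Tk/N^2 .$$

Summing over the $mK$ passwords gives at most $kK/8+o(kK)$. This contradicts (8) and proves (7). □
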